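# SHARP FEATURE-LEARNING TIMES IN HIGH-DIMENSIONAL FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coupling used in flow matching affects how quickly a model learns the non-Gaussian structure of data on an unknown $r$-dimensional subspace of $\mathbb R^D$. A recent theorem for one cubic neuron at one flow time $t$ gives training times of order $r^2$ under optimal-transport (OT) coupling and $r^2(1-t)^{-2}$ under independent coupling. It requires $t$ to exceed an unquantified threshold that depends on the dimensions. We determine the training time up to a factor $1+o(1)$, uniformly as $D\ge r\to\infty$, whenever $1-t\le(\log D)^{-p}$ for an absolute constant $p$. We also prove that a polylogarithmic restriction is necessary. The formula covers every Hermite degree, whitened targets, and features shared across flow times. For moment-matched targets, it shows that OT can be faster than independent coupling by an arbitrarily large power of $r$.

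## 1 INTRODUCTION

Flow matching fits a velocity field by regression on pairs of noise and data points (Lipman et al., 2023). The pairs can be drawn independently or matched by optimal transport (Pooladian et al., 2023; Tong et al., 2024). The two choices give different regression problems for the same data.

Anonymous (2026) compares them for data on an unknown subspace with one non-Gaussian direction. Theorem 2 of that paper trains the subspace, a linear map, and a cubic neuron jointly. With $\varepsilon_t=(1-t)/t$, it gives training times $\Theta(r^2)$ for OT and $\Theta(r^2\varepsilon_t^{-2})$ for independent coupling, provided $t\ge t_0(D,r)$. The threshold comes from a compactness argument at fixed dimension, so it does not tell us which flow times obey the law as the dimension grows. The paper also leaves open features that are invisible in the covariance, and features shared across flow times.

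Uniformity in dimension is difficult because the initial feature alignment is only of order $r^{-1/2}$. The interactions during support recovery can be much larger than this, and the subspace starts near a saddle that can amplify them. We show that they nevertheless change the alignment by only $o(r^{-1/2})$. Our contributions are the following:

- We give the training time with its exact leading constant, uniformly over a polylogarithmic window (Theorem 1). This contains the earlier theorem, with $t_0=1-(\log D)^{-p}$. It also covers whitened targets, all Hermite degrees $k\ge2$, and training across flow times.
- We prove that, outside a window of the same form, training needs time at least $D^{1-o(1)}/r^2$ under both couplings (Theorem 2). A dimension-free threshold is therefore impossible.
- For every $n\ge4$, we construct a whitened target on which the best Hermite neuron needs time $\Theta(r)$ under OT and $\Theta(r^{n-1}\varepsilon_t^{-2})$ under independent coupling (Proposition 1).

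## 2 Related Work

**Flow matching and coupling.** The model, hitting time, and effective initial alignment are those of Anonymous (2026). We also use that paper's loss decomposition, its elimination of the output weights, and its treatment of basis rotations. Its equation 155 gives our leading constants for $k=3$ and one flow time, in the iterated limit where first $t\uparrow1$ and then the alignment tends to zero. We replace its compactness and center-manifold arguments by estimates that are uniform in dimension.

**Generative models with hidden structure.** Huang et al. (2026) analyze a two-stage scheme that learns the support before the density. Bardone et al. (2026) identify an information exponent for online training of a one-neuron denoiser. Wang (2026) expresses denoising correlations as Stein discrepancies and shows that matched moments hide a direction from low-degree polynomials. The vanishing of the independent signal in Proposition 1 is an instance of that barrier, and moment matching is standard in non-Gaussian component analysis (Diakonikolas et al., 2017). These works do not treat OT coupling.

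**Feature learning.** For Gaussian regression with a learned link, gradient-flow times of order $r^{k-1}$ appear in Bietti et al. (2023) and Pillaud-Vivien & Schertzer (2025). Here the neuron's inputs also move with a learned subspace. That subspace approximately follows Oja's flow, which acts linearly on subspaces (Oja, 1982; Yan et al., 1994). Controlling an overlap of order $r^{-1/2}$ under larger perturbations is also the purpose of the leave-one-out analysis of Chen et al. (2019). We use weighted norms instead.

## 3 Training Times under OT and Independent Couplings

We first state the training-time formula, then show where it fails, and finally compare the couplings.

### 3.1 Problem setup

**Target model.** Let $A\in\mathbb R^{D\times r}$ have orthonormal columns spanning $\mathcal M$, and let $u\in\mathbb R^r$ be a unit vector. Put $q=Au$, $P=AA^\top$, and $P^\perp=I-P$. The source and target are
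$$X_0=A(Su+Z_0)+\Xi,\qquad X_1=A(Wu+Z_1).$$
Here $S\sim\mathcal N(0,1)$, the vectors $Z_0,Z_1$ are standard Gaussian on $u^\perp$, and $\Xi$ is standard Gaussian on $\mathcal M^\perp$.

Under independent coupling, all five variables are independent. Under OT, $S,Z_0,\Xi$ are independent, $Z_1=Z_0$, and $W$ is the nondecreasing function of $S$ with the prescribed law. This map is the gradient of a convex function and hence optimal for quadratic cost (Brenier, 1991). The input is $X_t=(1-t)X_0+tX_1$, and the label is $U=X_1-X_0$.

**Assumption 3.1.** The degree is an integer $k\ge2$. We have $\mathbb EW=0$, $\nu:=\mathbb EW^2\ge1$, and $\mathbb EW^{2k}<\infty$. The law of $W$ is not supported on $k$ or fewer points.

The targets in Theorem 2 of Anonymous (2026) satisfy this with $k=3$ and $\nu>1$. The target covariance is $\Sigma=P+(\nu-1)qq^\top$, so the *whitened* case $\nu=1$ hides $q$ from the covariance.

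**Predictor and training.** Set $(d_t,\ell_t)=(1,0)$ for OT. For independent coupling, set $d_t=\sqrt{(1-t)^2+t^2}$ and $\ell_t=(2t-1)/d_t^2$. For $B\in\mathbb R^{D\times r}$ with $B^\top B=I$ and a unit vector $w\in\mathbb R^r$, the predictor is
$$\widehat v_t(x)=-\frac{(I-BB^\top)x}{1-t}+B(\ell_tI+K_t)B^\top x+Ba_t\,\mathrm{He}_k(w^\top B^\top x/d_t).$$

Let $\mu$ be any finitely supported distribution on $(0,1)$, and write $\langle\cdot\rangle$ for averaging over $t\sim\mu$. The loss is $\mathcal J=\langle\mathcal J_t\rangle$, where $\mathcal J_t=\frac12\mathbb E|\widehat v_t(X_t)-U|^2$.

In training time $s$, the shared parameters $B,w$ follow the negative Euclidean gradients of $\mathcal J$, projected onto their constraints. The weights follow its $L^2(\mu)$ gradient flow, so $\dot K_t=-\nabla_{K_t}\mathcal J_t$ and $\dot a_t=-\nabla_{a_t}\mathcal J_t$. Initially $K_t=0$ and $a_t=0$, while $B_0,w_0$ are independent and uniform. For $k=3$ and $\mu=\delta_t$, this is exactly the earlier model.

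Let $J_{\rm lin}$ be the $\mu$-average of the best linear losses, and let $J_{\rm opt}$ be the minimum of $\mathcal J$ at $B=A$. For $\theta\in(0,1)$, the hitting time is
$$T_\theta=\inf\{s\ge0:\ J_{\rm lin}-\mathcal J(s)\ge\theta(J_{\rm lin}-J_{\rm opt})\}.$$

**Signal and initial alignment.** With $Y_t=(1-t)S+tW$ and $v_t=\mathbb EY_t^2$, define
$$\lambda_t=\frac{\mathbb E[(W-S)Y_t]}{v_t}-\ell_t,\qquad \kappa_t=\mathbb E\big[(W-S-(\ell_t+\lambda_t)Y_t)\,\mathrm{He}_k(Y_t/d_t)\big],$$
$$\bar\lambda^2=\langle\lambda_t^2\rangle,\qquad\bar\kappa^2=\langle\kappa_t^2\rangle,\qquad\bar\alpha^{-2}=\langle(1-t)^{-2}\rangle.$$
Let $\bar B$ solve Oja's flow $\bar B'=(I-\bar B\bar B^\top)\Sigma\bar B$ from $B_0$. Almost surely it converges to a basis of $\mathcal M$ (Appendix B.1). Put
$$\bar w=A^\top\bar B(\infty)w_0,\qquad m_0=u^\top\bar w.$$
Given $B_0$, the vector $\bar w$ is uniform on the sphere. Hence $\sqrt r\,m_0\Rightarrow\mathcal N(0,1)$.

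### 3.2 Joint support and feature learning

**Theorem 1 (Sharp training time).** There is an absolute constant $p$ with the following property. Suppose Assumption 3.1 holds, and fix $\theta,\delta\in(0,1)$. There is $r_0$, depending only on $k,\theta,\delta$ and the law of $W$, such that for all $D\ge r\ge r_0$ the following holds with probability at least $1-\delta$.

For both couplings and every $\mu$ with $\bar\kappa>0$ and $\bar\alpha\le(\log D)^{-p}$,
$$\left|\frac{T_\theta}{T_*}-1\right|\le\delta,\qquad T_*=\frac{1+\bar\lambda^2}{3+2\bar\lambda^2}\cdot\frac{(k-2)!}{\bar\kappa^2\,m_0^{2k-2}}. \tag{1}$$
Moreover, $BB^\top\to P$, $|q^\top Bw|\to1$, and $\mathcal J\to J_{\rm opt}$ as $s\to\infty$. If $D=r$, the condition on $\bar\alpha$ can be omitted.

If $\bar\kappa=0$, then $J_{\rm opt}=J_{\rm lin}$, so there is no nonlinear improvement to learn.

**Sketch of the derivation.** During support recovery, the basis follows Oja's flow with a perturbation of relative size $\bar\alpha^2$. We represent the perturbation by a block-triangular matrix, which Oja's flow cannot amplify. We bound this matrix in norms that also measure overlaps with the feature on the scale $r^{-1/2}$. The same norms control the subsequent linear fit, after which the alignment is $m=(1+o(1))m_0$. A corrected alignment $x\approx m$ then satisfies
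$$\dot x\approx\frac{3+2\bar\lambda^2}{2+2\bar\lambda^2}\cdot\frac{\bar\kappa^2x^{2k-1}}{(k-1)!},$$
and integration gives (1). The full proof is in Appendix B. □

### 3.3 A polylogarithmic window is necessary

**Theorem 2 (Slow support recovery).** Suppose Assumption 3.1 holds and $\mu=\delta_t$ with $1/2\le t<1$. There is $C$, depending only on $k$ and the law of $W$, such that for either coupling, with probability at least $1-\delta$,
$$T_\theta\ge\frac{\delta D}{r^2}\exp\!\big(-C(1-t)^{-4k-8}\big), \tag{2}$$
provided the right side exceeds $2$.

**Sketch of the derivation.** When $B$ is nearly orthogonal to the data, the model mostly sees noise. Its implied denoiser then decays to zero, which removes the gradient that moves $B$. Appendix C gives the proof. □

Suppose $D\ge r^{k+2}$ and $(\log D)^{-1/(4k+9)}\le1-t\le1/2$. Then (2) is $D^{1-o(1)}/r^2$, which exceeds $r^{k-1}\varepsilon_t^{-2}$ by a power of $D$. Thus, for $D\ge r^5$ and large $r$, the best threshold in the earlier cubic theorem satisfies
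$$(\log D)^{-p}\le1-t_0\le(\log D)^{-1/21}.$$

### 3.4 Comparing the couplings

Define $\lambda_*=1-\mathbb E[SW]/\nu$ and
$$K_{\rm OT}=\mathbb E\big[((1-\lambda_*)W-S)\,\mathrm{He}_k(W)\big],\qquad K_{\rm ind}=\mathbb E\big[W\mathrm{He}_k(W)-k\nu\,\mathrm{He}_{k-1}(W)\big],$$
where mixed moments use the OT pairing.

**Corollary 1 (Limit laws and feature sharing).** Suppose Assumption 3.1 holds and $K_{\rm OT}K_{\rm ind}\ne0$. Let $D\ge r\to\infty$.

(a) If $\mu=\delta_t$ and $1-t\le(\log D)^{-p}$, then, for a standard Gaussian $S'$,
$$\frac{\big(T_\theta^{\rm OT},\ \varepsilon_t^2T_\theta^{\rm ind}\big)}{r^{k-1}}\ \Rightarrow\ \frac{(k-2)!}{|S'|^{2k-2}}\left(\frac{1+\lambda_*^2}{(3+2\lambda_*^2)K_{\rm OT}^2},\ \frac{\nu^2}{3K_{\rm ind}^2}\right).$$

(b) Let $\mu$ be uniform on $\{1-hj/n:1\le j\le n\}$, with $n\ge(\log D)^{2p}$. Then $T_\theta^{\rm OT}=\Theta(r^{k-1})$ and $T_\theta^{\rm ind}=\Theta(r^{k-1}h^{-2})$ in probability, uniformly in $h\in(0,1)$.

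The statement for each coupling needs only its own constant to be nonzero. Part (a) shows that the endpoint slowdown persists for whitened targets. Part (b) shows that sharing the feature over a window of constant width removes it. The next result gives a gap that sharing cannot remove.

**Proposition 1 (Coupling changes the dimension exponent).** For every $n\ge4$, there is $W$ with a smooth positive density and all moments finite, whose first $n$ moments are standard Gaussian, such that:

- $K_{\rm OT}>0$ for $k=2$ and $k=3$;
- under independent coupling, $\kappa_t=0$ for all $t$ if $k<n$, while $K_{\rm ind}\ne0$ for $k=n$.

For this target, inside the window of Theorem 1, a quadratic neuron learns the feature in time $\Theta(r)$ under OT. Under independent coupling the fastest degree is $n$, with time $\Theta(r^{n-1}\varepsilon_t^{-2})$. Both results are proved in Appendix A.3.

## 4 Discussion and Limitations

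**Conclusions.** In a polylogarithmic window near the endpoint, the training time has an explicit law that does not depend on the ambient dimension. Farther from the endpoint, support recovery can dominate. Coupling can change the power of $r$ as well as the power of $\varepsilon_t$.

**Limitations.** We do not find the optimal exponent $p$, and $r_0$ may be large. The analysis concerns one feature, one neuron, variance $\nu\ge1$, and population gradients. Training across times uses separate output weights at each time. Exact OT is itself an informative oracle, since its cross-covariance reveals $q$ even for whitened data. Proposition 1 therefore gives no sample-complexity claim for minibatch OT.

## A PROOFS FOR THE POPULATION LOSS

Constants $c,C>0$ depend only on $k$ and the law of $W$, unless a subscript indicates otherwise. Write
$$Q=I-BB^\top,\qquad E=A^\top B,\qquad\Gamma=E^\top E,\qquad b=B^\top q,\qquad m=b^\top w.$$
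The weights are *$R$-bounded* if $\max_t(\|K_t\|_{\rm op}+|a_t|)\le R$. The flow exists for all times, since it is the gradient flow of a smooth nonnegative function on a complete manifold.

### A.1 The form of the gradient flow

Call a matrix *admissible* if it is a linear combination of products of
$$I,\quad\Gamma,\quad bb^\top,\quad K_t,\quad K_t^\top,\quad xy^\top\ \ (x,y\in\{w,a_t\}),$$
or a $\mu$-average of such combinations. The numbers of terms and factors must be bounded by an absolute constant. The coefficients must be bounded by $C_R$ for $R$-bounded weights.

**Lemma A.1.** There are admissible matrices $M_1,\dots,M_6$ such that
$$\dot B=\bar\alpha^{-2}Q\Sigma B+F+BM_3,\qquad F=Q(PBM_1+qb^\top M_2), \tag{3}$$
and $\dot K_t=M_4$, $\dot a_t=M_5w$, $\dot w=M_6w$.

*Proof.* Put $y=B^\top X_t$. Since $U+X_t/(1-t)=X_1/(1-t)$,
$$\mathcal J=\frac{\operatorname{tr}(Q\Sigma)}{2\bar\alpha^2}+\langle\mathcal F_t\rangle,\qquad\mathcal F_t=\tfrac12\mathbb E\big|(\ell_tI+K_t)y+a_t\mathrm{He}_k(w^\top y/d_t)-B^\top U\big|^2. \tag{4}$$
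The pair $(y,B^\top U)$ equals $(bY_t,b(W-S))$ plus an independent centered Gaussian pair. The covariance blocks of the latter lie in $\operatorname{span}\{I,\Gamma,bb^\top\}$. In particular, $w^\top y=mY_t+\sigma S'$, where $S'$ is an independent standard Gaussian and $\sigma^2$ is affine in $\tau=w^\top\Gamma w$ and $m^2$.

Let $\phi$ be a polynomial. Then $\mathbb E\phi(w^\top y)$ is a polynomial in $(m,\tau)$ with no term linear in $m$, because $\mathbb EY_t=0$. Likewise, $\mathbb E[S\phi(w^\top y)]$ and $\mathbb E[W\phi(w^\top y)]$ are divisible by $m$. Gaussian integration by parts now writes $\mathcal F_t$ as a combination of the following terms, with $t$ suppressed:
$$\operatorname{tr}X,\quad\operatorname{tr}(KX),\quad\operatorname{tr}(KXK^\top),\quad\mathsf p\,|a|^2,\quad\mathsf p\,a^\top K^j\Gamma^iw,\quad m\,\mathsf q\,a^\top K^jb.$$
Here $X\in\{I,\Gamma,bb^\top\}$ and $i,j\in\{0,1\}$. The factors $\mathsf p,\mathsf q$ are polynomials in $(m,\tau)$ with bounded coefficients, and $\partial_m\mathsf p$ is divisible by $m$.

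Regard $\Gamma$ and $b$ as separate variables. The gradients in $\Gamma$ and $K$ are admissible. Every term of $\partial_m\mathcal F_t$ contains a factor $w^\top b$ or $a^\top K^jb$. Therefore $\nabla_b\mathcal F_t$ is an admissible matrix times $b$. Using $a=(aw^\top)w$, the gradients in $a$ and $w$ are admissible matrices times $w$.

Finally, $\nabla_B\mathcal F_t=2PB\nabla_\Gamma\mathcal F_t+q(\nabla_b\mathcal F_t)^\top$. The tangent projection $X\mapsto QX+B\operatorname{skew}(B^\top X)$ gives (3). □

### A.2 The loss on the true support

Write $h_t=(K_t,a_t)\in\mathbb R^{r\times(r+1)}$ and $\Theta=((h_t)_t,w)$, with $|\Theta|^2=\langle\|h_t\|_F^2\rangle+|w|^2$. Let $J(\Theta)$ be the loss at $B=A$, where $m=u^\top w$. From now on, gradients in $w$ are spherical. Put
$$\Delta_t=K_t-\lambda_tuu^\top,\qquad\Lambda_t=d_t^2I+(v_t-d_t^2)uu^\top\succeq I/2.$$

**Lemma A.2.** For polynomials $\mathsf p_i(m)$ with bounded coefficients,
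$$J-J_{\rm lin}=\Big\langle\tfrac12\operatorname{tr}(\Delta_t\Lambda_t\Delta_t^\top)+m^2a_t^\top\Delta_t(\mathsf p_1u+\mathsf p_2w)+\tfrac12(k!+m^2\mathsf p_3)|a_t|^2-\kappa_tm^ku^\top a_t\Big\rangle. \tag{5}$$
The Hessian in each $h_t$ has spectrum in $[c,C]$. The minimizer $h_t^*(w)$ is within $Cm^2$ of $(\lambda_tuu^\top,0)$ in Frobenius norm.

Write $J=J_{\rm lin}-\Psi(m)+\mathcal E$, where $\mathcal E$ is the excess over the minimum in the weights. Then $\Psi$ is even, $\Psi(0)=0$, and on $[0,1]$,
$$c\bar\kappa^2m^{2k-1}(1-m^2)^{k-1}\le\Psi'(m)=\frac{\bar\kappa^2m^{2k-1}}{(k-1)!}\big(1+O(m^2)\big). \tag{6}$$
In particular, $J_{\rm lin}-J_{\rm opt}=\Psi(1)\asymp\bar\kappa^2$. For $R$-bounded weights,
$$c\sqrt{\mathcal E}\le|\nabla_h\mathcal E|\le|\nabla\mathcal E|\le C_R\sqrt{\mathcal E},\qquad|\nabla_w\mathcal E|\le C\big(|m|\sqrt{\mathcal E}+\mathcal E\big). \tag{7}$$

*Proof.* The input $y=A^\top X_t$ has covariance $\Lambda_t$, and its best linear coefficient is $\ell_tI+\lambda_tuu^\top$. The residual in $u^\perp$ is centered and independent of $y$.

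Put $V=Y_t/d_t$. For an independent standard Gaussian $S'$, the Hermite addition formula gives
$$\mathrm{He}_k(w^\top y/d_t)=\sum_{j=0}^k\binom kjm^j(1-m^2)^{(k-j)/2}\,\mathrm{He}_j(V)\,\mathrm{He}_{k-j}(S').$$
The summands are orthogonal. The correlation of this feature with the residual is $\kappa_tm^ku$. Its correlation with $y$ is
$$\chi=d_t\big\{m^k\,\mathbb E[V\mathrm{He}_k(V)]\,u+km^{k-1}\,\mathbb E[\mathrm{He}_{k-1}(V)]\,(w-mu)\big\}.$$
This is divisible by $m^2$, also when $k=2$ because $\mathbb EV=0$. Expanding the square gives (5).

Removing the linear projection changes only the summands $j=k-1$ and $j=k$. The remaining squared norm is
$$n_t(m)=\sum_{j=0}^kA_jm^{2j}(1-m^2)^{k-j},\qquad A_0=k!,\quad A_j\ge0,\quad A_k=\min_{x\in\mathbb R}\mathbb E(\mathrm{He}_k(V)-xV)^2.$$
For $t<1$, the variable $V$ has no atoms, and for $t=1$ it equals $W$. By Assumption 3.1 and continuity on $[0,1]$, we have $A_k\ge c$, and hence $n_t\ge c$. Since $n_t$ is the Schur complement of $\Lambda_t$ in the feature Gram matrix $H_t(w)$, the Hessian bound follows.

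Solving the regression gives
$$a_t^*=\frac{\kappa_tm^k}{n_t}u,\qquad\Delta_t^*=-a_t^*\chi^\top\Lambda_t^{-1},\qquad\Psi=\Big\langle\frac{\kappa_t^2m^{2k}}{2n_t}\Big\rangle.$$
The expansion in (6) follows directly. For the lower bound, differentiate $m^{2k}/n_t=1/\sum_jA_j(m^{-2}-1)^{k-j}$ and keep only $j=0$ in the numerator.

Finally, $\mathcal E=\frac12\langle\operatorname{tr}[(h_t-h_t^*)H_t(h_t-h_t^*)^\top]\rangle$. The derivative of $h_t^*$ in $w$ is $O(|m|)$, and that of $H_t$ is bounded. This proves (7), apart from the bound $|\nabla_w\mathcal E|\le C_R\sqrt{\mathcal E}$ when $\mathcal E>1$. In that case, (5) and (6) give $|\nabla_w\mathcal E|\le C_R$. □

### A.3 Proofs of Corollary 1 and Proposition 1

**Endpoint signals.** Under OT, continuity gives $\lambda_t\to\lambda_*$ and $\kappa_t\to K_{\rm OT}$ as $t\uparrow1$. Under independent coupling, $\lambda_t\to0$, and the scalar residual is $((1-t)W-t\nu S)/v_t$. Integration by parts in $S$ gives
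$$\kappa_t=\frac{1-t}{v_t}\,\mathbb E\Big[W\mathrm{He}_k(V)-\frac{tk\nu}{d_t}\mathrm{He}_{k-1}(V)\Big]. \tag{8}$$
Thus $|\kappa_t|\le C(1-t)$ and $\kappa_t/\varepsilon_t\to K_{\rm ind}/\nu$. Part (a) follows from Theorem 1, since both couplings have the same $m_0$.

In part (b), the node $j=1$ gives $\bar\alpha^{-2}\ge n$, so Theorem 1 applies. The nodes $j\le cn$ give $\bar\kappa_{\rm OT}^2\ge c$ and $\bar\kappa_{\rm ind}^2\ge ch^2$. The matching upper bounds hold at every node. □

**Moment-matched targets.** Let $\varphi$ be the standard Gaussian density, and let $\psi\ge0$ be a nonzero smooth function supported in $[1,2]$. For small $\epsilon>0$, give $W$ the positive density $\varphi+\epsilon\psi^{(n+1)}$. Integration by parts shows that $\mathbb E\mathrm{He}_j(W)=0$ for $1\le j\le n$, while $\mathbb E\mathrm{He}_{n+1}(W)\ne0$.

Under independent coupling, $\mathbb E[\mathrm{He}_j(V)\mid W]=(t/d_t)^j\mathrm{He}_j(W)$. Hence (8) becomes
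$$\kappa_t=(1-t)\,t^kd_t^{-k-2}\,\mathbb E\mathrm{He}_{k+1}(W),$$
which proves the second assertion.

The distribution functions of $S$ and $W$ agree outside $(1,2)$. Under OT, the event $S\ne W$ therefore has positive probability, and on it both variables lie in $[1,2]$. For $k\in\{2,3\}$, moment matching gives $\mathbb E[W\mathrm{He}_k(W)]=0$ and $\mathbb E\mathrm{He}_{k+1}(W)=0$. Consequently,
$$(k+1)K_{\rm OT}=\mathbb E\big[\mathrm{He}_{k+1}(S)-\mathrm{He}_{k+1}(W)-\mathrm{He}_{k+1}'(W)(S-W)\big].$$
This is positive because $\mathrm{He}_3$ and $\mathrm{He}_4$ are strictly convex on $[1,2]$. □

## B Joint Support and Feature Learning

We prove Theorem 1. Put $L=\log D$ and $L_r=\log r$. Throughout, $r$ is sufficiently large. Primes on matrices denote derivatives in the fast time $\xi=s/\bar\alpha^2$.

### B.1 Coordinates and weighted norms

By Lemma A.1, the variables $(E,\Theta)$ satisfy a closed system and determine the loss. The law of $E_0$ is invariant under left rotations. We may therefore take $u$ uniform and independent of $(B_0,w_0)$. We may also replace $B_0$ by any orthonormal frame with the same $E_0$, in any ambient space.

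After a singular value decomposition of $E_0$, we can thus work in $\mathcal M\oplus\mathcal M^\perp=\mathbb R^r\oplus\mathbb R^r$ with
$$q=\binom u0,\qquad B=\binom EN,\qquad B_0=\binom{\mathsf C(0)}{\mathsf S(0)}.$$
Here $\mathsf C=\operatorname{diag}(c_1\le\dots\le c_r)$ and $\mathsf S=(I-\mathsf C^2)^{1/2}$. Almost surely $c_1(0)>0$. Given $\mathsf C(0)$, the vectors $u,w_0$ are independent and uniform.

The span of $\bar B(\xi)$ is $e^{\Sigma\xi}\operatorname{span}B_0$. Hence $\|P^\perp\bar B\|_{\rm op}\le e^{-\xi}/c_1(0)$. Also $\|\bar B'\|_{\rm op}\le\nu\|P^\perp\bar B\|_{\rm op}$, so $\bar B(\infty)$ exists.

With $\Sigma$ replaced by $P$, Oja's flow has the solution
$$\hat B(\xi)=\binom{\mathsf C(\xi)}{\mathsf S(\xi)},\qquad c_i(\xi)^{-2}=1+e^{-2\xi}(c_i(0)^{-2}-1).$$
Put $\widetilde{\mathsf C}=\mathsf C/c_r$. For $\xi\le\xi'\le\infty$, the entries of $\widetilde{\mathsf C}(\xi)\widetilde{\mathsf C}(\xi')^{-1}$ lie in $[0,1]$ and are nondecreasing in $i$.

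For a diagonal matrix $f$, let $[f]=\max_i|f_i|+\sum_i|f_{i+1}-f_i|$. This norm is submultiplicative, and monotone sequences in $[0,1]$ have norm at most $2$. On $\mathbb R^r$, define
$$|x|_\circ=|x|+\sqrt r\sup_{[f]\le1}|x^\top fu|,\qquad|x|_\xi=\inf\big\{[f]+\sqrt r\,|e|_\circ:\ x=\widetilde{\mathsf C}(\xi)fu+e\big\}.$$
The first norm detects overlaps with the feature on the scale $r^{-1/2}$. The second is moderate for vectors generated from the feature.

We use $|\cdot|_\xi$ as written on $\mathcal M^\perp$ and on the domain of $B$. On $\mathcal M$, we replace $\widetilde{\mathsf C}(\xi)$ by $I$. On the ambient space, each norm is the sum over the two components. The definitions give
$$|x|\le|x|_\circ\le C\sqrt r|x|,\qquad|x|\le|x|_\xi\le\sqrt r|x|_\circ,\qquad|x^\top y|\le Cr^{-1/2}|x|_\xi|y|_\circ, \tag{9}$$
and $|x|_{\xi'}\le2|x|_\xi$ for $\xi'\ge\xi$.

For a matrix $X$ between these spaces, let $\|X\|_\xi$ be the supremum of the operator norms of $X$ and $X^\top$ with respect to $|\cdot|$, $|\cdot|_\circ$, and all $|\cdot|_{\xi'}$ with $\xi\le\xi'\le\infty$. This norm is submultiplicative and nonincreasing in $\xi$. By (9),
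$$\|xy^\top\|_\xi\le C\min\{|x|_\xi|y|_\xi,\ |x|_\circ|y|_\circ\},\qquad\|X\|_\xi\le Cr\|X\|_{\rm op}. \tag{10}$$

A block matrix whose blocks are diagonal with bounded $[\cdot]$ has bounded $\|\cdot\|_\xi$, provided each block linking $\mathcal M$ to another space contains a factor $\mathsf C(\xi_0)$ with $\xi_0\le\xi$. In particular, $P$, $qq^\top$, $\Sigma$, and $B_0$ have bounded norms.

### B.2 Random initialization

We use two facts about standard Gaussian matrices:

- An $n\times r$ matrix with $n\ge r$ has all singular values within $\sqrt r+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001).
- The least singular value of an $r\times r$ matrix is at most $x/\sqrt r$ with probability $O(x)$ (Edelman, 1988).

**Lemma B.1.** With probability tending to one as $r\to\infty$, uniformly in $D\ge r$, we have $c_1(0)\ge D^{-2}$ and, for all $\xi\ge0$,
$$|\widetilde{\mathsf C}u|\ge c,\qquad|\widetilde{\mathsf C}^{-1}u|_\circ\le L_r^3\sqrt r,\qquad|w_0|_\circ,|\bar w|_\circ\le L_r,\qquad L_r^{-1}\le\sqrt r|m_0|\le L_r. \tag{11}$$

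*Proof.* By the monotonicity above, it suffices to treat $\xi=0$, up to a factor $2$.

The $c_i$ are distributed as the singular values of $\mathsf G_1(\mathsf G^\top\mathsf G)^{-1/2}$, where $\mathsf G$ is a $D\times r$ Gaussian matrix with top square block $\mathsf G_1$. Let $\sigma_1\le\dots\le\sigma_r$ be the singular values of $\mathsf G_1$. With probability tending to one,
$$c_i\ge\frac{\sigma_i}{3\sqrt D},\qquad c_r\le6\sqrt{r/D},\qquad\sigma_1\ge\frac1{L_r\sqrt r}.$$
The middle bound is trivial if $D<16r$. Moreover, $|\mathsf Cu|^2=|B_0^\top q|^2$ is the squared projection of a unit vector onto a uniform $r$-plane. It is at least $r/(2D)$ with probability tending to one. This proves the bounds on $c_1$ and $|\widetilde{\mathsf C}u|$.

For $2\le j<r$, delete $j$ columns of $\mathsf G_1$. Interlacing and the inverse-Wishart mean give $\mathbb E\sum_{i>j}\sigma_i^{-2}\le(r-j)/(j-1)$. By Cauchy–Schwarz, $\mathbb E\sum_{j<i\le2j}\sigma_i^{-1}\le\sqrt{2r}$. Summing over dyadic $j$ and applying Markov's inequality gives $\sum_ic_r/c_i\le rL_r^2$ with probability tending to one. Now
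$$\mathbb E_u|\widetilde{\mathsf C}^{-1}u|_\circ\le\mathbb E_u\Big[|\widetilde{\mathsf C}^{-1}u|+\sqrt r\sum_i\frac{c_r}{c_i}u_i^2\Big]\le\frac2{\sqrt r}\sum_i\frac{c_r}{c_i},$$
and Markov's inequality applies again.

Finally, let $x$ be uniform on the sphere and independent of $u$. Summation by parts gives $\sup_{[f]\le1}|x^\top fu|\le\max_j|\sum_{i\le j}x_iu_i|$. The coordinate signs of $x$ are independent, so Doob's inequality bounds the second moment of this maximum by $4/r$. Apply this to $w_0$ and $\bar w$. The bounds on $m_0$ follow from $\sqrt r\,m_0\Rightarrow\mathcal N(0,1)$. □

This event does not involve $\mu$ or the coupling. The rest of the proof is deterministic on it.

### B.3 Oja's flow and its perturbations

Set $\xi_g=43L$, $\bar P=\bar B\bar B^\top$, and $\hat P=\hat B\hat B^\top$. Put $\varrho=e^{(\nu-1)\xi}\ge1$ and $\mathsf R=I+(\varrho-1)qq^\top$. Then $\operatorname{span}\bar B=\mathsf R\operatorname{span}\hat B$. Define
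$$\hat p=\frac{\hat Pq}{|\hat Pq|}=\frac{\hat B\widetilde{\mathsf C}u}{|\widetilde{\mathsf C}u|},\qquad\bar p=\frac{\mathsf R\hat p}{|\mathsf R\hat p|},\qquad\beta=q^\top\bar p.$$
The map $\mathsf R$ fixes $q^\perp$, and $\bar p$ is a combination of $\hat p$ and $q$ with coefficients in $[0,1]$. Together with (11), this gives
$$\bar P=\hat P-\hat p\hat p^\top+\bar p\bar p^\top,\qquad\bar Pq=\beta\bar p,\qquad0<\beta\le\min\{1,\varrho c_r\},$$
$$|\hat p|_\xi+|\bar p|_\xi\le C,\qquad|(P-qq^\top)\bar p|_\xi\le Cc_r. \tag{12}$$

Oja's equation is $\bar B'=[\Sigma,\bar P]\bar B$, where $[X,Y]=XY-YX$. Let $\bar O(\xi,\xi_0)$ be the orthogonal propagator generated by $[\Sigma,\bar P]$.

**Lemma B.2.** For $0\le\xi_0\le\xi\le\xi_g$, we have $\|\bar O(\xi,\xi_0)\|_\xi+\|\bar B(\xi)\|_\xi\le CL^2$.

*Proof.* The propagator $\hat O(\xi,\xi_0)$ generated by $[P,\hat P]$ rotates each coordinate plane. Its diagonal blocks are $\mathsf C(\xi)\mathsf C(\xi_0)+\mathsf S(\xi)\mathsf S(\xi_0)$, and its off-diagonal blocks are $\pm(\mathsf C(\xi)\mathsf S(\xi_0)-\mathsf S(\xi)\mathsf C(\xi_0))$. Thus $\|\hat O\|_\xi\le C$.

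By (12), $\mathsf V=[\Sigma,\bar P]-[P,\hat P]$ is a sum of boundedly many matrices $xy^\top$ with $|x|_\xi,|y|_\xi\le C$. Applying Duhamel's formula twice gives
$$\bar O=\hat O+\int\hat O\,\mathsf V\,\hat O+\iint\hat O\,\mathsf V\,\bar O\,\mathsf V\,\hat O,$$
with time-ordered arguments. In the last integral, $\bar O$ enters only through scalars $y^\top\bar Ox$. These are bounded because $\bar O$ is orthogonal. By (10), every integrand has bounded norm. Finally, $\bar B=\bar O(\xi,0)B_0$. □

Consider the unital matrix algebra
$$\mathcal T=\{X:\ PXP^\perp=0,\ \ PXP\text{ commutes with }qq^\top\}.$$
Its elements are not amplified by Oja's flow. Indeed, for $X\in\mathcal T$ and $\tau\ge0$,
$$e^{\Sigma\tau}Xe^{-\Sigma\tau}=PXP+P^\perp Xe^{-\Sigma\tau}\in\mathcal T,\qquad\|e^{\Sigma\tau}Xe^{-\Sigma\tau}\|_\xi\le C\|X\|_\xi. \tag{13}$$
The next lemma represents the perturbation $F$ in this algebra. Write $x\lesssim y$ when $x\le L^ny$ for an absolute constant $n$.

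**Lemma B.3 (Triangular representation).** Fix $\xi\le\xi_g$. Suppose $\operatorname{span}B=G\operatorname{span}\bar B$, where $G\in\mathcal T$ and $\|G-I\|_\xi\le1/2$. Suppose also that $\|B\|_\xi,\|M_1\|_\xi,\|M_2\|_\xi\lesssim1$. Then $F=Q\Upsilon B$ for some $\Upsilon\in\mathcal T$ with $\|\Upsilon\|_\xi\lesssim1$.

*Proof.* Since $QB=0$, the term $QPBM_1$ is represented by $-P^\perp BM_1B^\top$. The other term is $Qq\,x^\top B$, where $x=BM_2^\top b$.

Let $g=q^\top Gq\in[1/2,3/2]$, so that $q^\top G=gq^\top$ and $PGq=gq$. From $B=G\bar PG^{-1}B$, we obtain $b=g\beta B^\top G^{-\top}\bar p$. Hence $|b|_\xi,|x|_\xi\lesssim\beta$.

*Replacing $x$.* By the definition of the norm,
$$G^\top x=\binom{f_1u}{\widetilde{\mathsf C}f_2u}+e_0,\qquad[f_1]+[f_2]+\sqrt r|e_0|_\circ\lesssim\beta.$$
The vector $\mathsf R^{-1}\binom{-\mathsf Sf_2u/c_r}{\widetilde{\mathsf C}f_2u}$ is orthogonal to $\operatorname{span}\bar B$. Subtracting it from $G^\top x$ leaves $v_0+e_0$, where
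$$v_0=\binom{f_1u}0+c_r^{-1}\mathsf R^{-1}\binom{\mathsf Sf_2u}0.$$
Set $v=G^{-\top}v_0\in\mathcal M$, $e=G^{-\top}e_0$, and $v_\perp=v-(q^\top v)q$. Then $x^\top B=(v+e)^\top B$. Since $\mathsf R^{-1}=I-(1-\varrho^{-1})qq^\top$ has bounded norm,
$$|v_\perp|_\xi\lesssim\frac\beta{c_r},\qquad|e|_\circ\lesssim\frac\beta{\sqrt r},\qquad|q^\top v|=\frac{|q^\top v_0|}g\lesssim\beta+\frac\beta{\varrho c_r}\le2.$$
Also $BB^\top v_\perp=x-BB^\top e-(q^\top v)Bb$, so $|BB^\top v_\perp|_\xi\lesssim\beta$.

*Replacing $q$.* Both $\bar p$ and $\bar z=\binom u{\mathsf S\widetilde{\mathsf C}^{-1}u/(\varrho c_r)}$ lie in $\operatorname{span}\bar B$. Hence
$$y=q-\frac{G\bar p}{g\beta},\qquad z=q-\frac{G\bar z}g$$
satisfy $Qy=Qz=Qq$. Moreover, $Pz=0$, and $Py=-PG(P-qq^\top)\bar p/(g\beta)$ is orthogonal to $q$. By (11) and (12),
$$|Py|_\xi\lesssim c_r/\beta,\qquad|P^\perp y|_\xi\lesssim1/\beta,\qquad|z|_\circ\lesssim\sqrt r/\beta.$$

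The matrix
$$\Upsilon_2=(q^\top v)qq^\top+(Py)v_\perp^\top+(P^\perp y)(BB^\top v_\perp)^\top+ze^\top$$
belongs to $\mathcal T$ and satisfies $Q\Upsilon_2B=Qq(v+e)^\top B$. Each of its four terms has norm $\lesssim1$ by (10). □

### B.4 Support recovery

**Lemma B.4.** There is an absolute constant $p$ such that, if $\bar\alpha\le L^{-p}$, then on $[0,\xi_g]$,
$$\mathsf d(\xi):=\|B-\bar B\|_\xi+|w-w_0|_\circ+\max_t(\|K_t\|_\xi+|a_t|_\circ)\le L^{-10}.$$

*Proof.* Let $n_1\ge0$ be an absolute constant to be chosen. Suppose that on $[0,\xi_*)$, with $\xi_*\le\xi_g$, we have a measurable $\Upsilon(\xi)\in\mathcal T$ satisfying
$$Q\Upsilon B=F,\qquad\|\Upsilon(\xi)\|_\xi\le L^{n_1}. \tag{14}$$
The empty interval is allowed. Put $\eta=\bar\alpha^2L^{n_1}$. We take $p$ large in terms of $n_1$, so that $\eta$ is below any required negative power of $L$. The exponents implicit in $\lesssim$ will not depend on $n_1$ or $p$.

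By (3), $\operatorname{span}B$ is transported by the linear generator $\Sigma+\bar\alpha^2\Upsilon$. Thus $\operatorname{span}B=G\operatorname{span}\bar B$ on $[0,\xi_*]$, where
$$G(\xi)=I+\bar\alpha^2\int_0^\xi e^{\Sigma(\xi-\tau)}\Upsilon(\tau)G(\tau)e^{-\Sigma(\xi-\tau)}\,d\tau.$$
By (13) and Gronwall's inequality, $G\in\mathcal T$ and $\|G-I\|_\xi\lesssim\eta$. A Neumann series in
$$BB^\top=G\bar B(\bar B^\top G^\top G\bar B)^{-1}\bar B^\top G^\top,$$
together with Lemma B.2, gives $\|BB^\top-\bar P\|_\xi\lesssim\eta$.

While $\mathsf d\le1$, every admissible matrix has norm $\lesssim1$, by (10), (11), and Lemma B.2. We have
$$(B-\bar B)'=[\Sigma,\bar P](B-\bar B)+[\Sigma,BB^\top-\bar P]B+\bar\alpha^2(F+BM_3).$$
Integrate this equation with the propagator $\bar O$, and integrate the other equations of Lemma A.1 directly. This gives $\mathsf d\lesssim\eta$. For large $p$, a continuity argument yields $\mathsf d\le L^{-10}$ and $\|G-I\|_\xi\le1/2$ throughout $[0,\xi_*]$.

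At $\xi_*$, Lemma B.3 now supplies a representation $\Upsilon_*$ of norm at most $L^{n_2}$, where $n_2$ does not depend on $n_1$. Choose $n_1=n_2+1$.

It remains to extend $\Upsilon$. Since $G$ is invertible and preserves $\mathcal M^\perp$, the span of $B$ is complementary to $\mathcal M^\perp$ near $\xi_*$. Let $\Pi$ project onto $\mathcal M^\perp$ along that span, so that $Q\Pi=Q$. The matrix
$$\Upsilon(\xi)=\Upsilon_*+\Pi(F-\Upsilon_*B)B^\top\in\mathcal T$$
is continuous, represents $F$, and equals $\Upsilon_*$ at $\xi_*$. It extends (14) beyond $\xi_*$. A maximal extension therefore covers $[0,\xi_g)$. □

### B.5 Reduction to the true support

The normal rows of (3) satisfy $N'=-N(E^\top\Lambda_1E+\bar\alpha^2M)$, with $M$ admissible. If the weights are $R$-bounded and $\|N\|_{\rm op}\le1/2$, then $E^\top\Lambda_1E\succeq\frac34I$. It follows that $(NN^\top)'\preceq-NN^\top$.

Lemma B.4 gives $\|N(3L)\|_{\rm op}\le1/2$, and hence $\|N(\xi_g)\|_{\rm op}\le D^{-20}$. Reset the training clock to zero at $\xi_g$. The elapsed time is $\bar\alpha^2\xi_g\le1$. While the weights remain $R$-bounded,
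$$\|N(s)\|_{\rm op}\le D^{-20}e^{-s/(2\bar\alpha^2)}. \tag{15}$$

Write $E=O\Gamma^{1/2}$ with $O$ orthogonal. From now on, $\Theta$ denotes the rotated parameters $((OK_tO^\top,Oa_t)_t,Ow)$, and $m=u^\top w$. For skew-symmetric $\Omega$, define
$$\mathcal R_\Theta\Omega=\big(([\Omega,K_t],\Omega a_t)_t,\ \Omega w\big),\qquad\mathsf A_\Theta=I+\mathcal R_\Theta\mathcal R_\Theta^*.$$
The adjoint is
$$\mathcal R_\Theta^*g=\operatorname{skew}\big(\langle[g_{K_t},K_t^\top]+g_{a_t}a_t^\top\rangle+g_ww^\top\big).$$

Rotating the basis has the same effect on the predictor as rotating the parameters. The rotational part of $\dot B$ therefore contributes $-\mathcal R_\Theta^*\nabla_\Theta\mathcal J$ to $\dot OO^\top$, where the loss is evaluated at the basis $BO^\top$.

The remaining part of $\dot E$ has operator norm at most $C_R\bar\alpha^{-2}\|N\|_{\rm op}^2$. The derivative of the polar factor is bounded in Frobenius norm, since $\sigma_{\min}(E)\ge1/2$. Also $\|BO^\top-A\|_{\rm op}\le2\|N\|_{\rm op}$. Using the polynomial form of (4) and the bound (15), we obtain
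$$\dot\Theta=-\mathsf A_\Theta\nabla J+f,\qquad|f|,\ |\mathcal J-J|,\ |\nabla_\Theta\mathcal J-\nabla J|\le\epsilon(s), \tag{16}$$
where $\epsilon(s)=D^{-10}\bar\alpha^{-2}e^{-s/(2\bar\alpha^2)}$. Note that $\int_0^\infty\epsilon=2D^{-10}$, and $\epsilon(s)\le e^{-s/2}$ for $s\ge2$.

Write $\|\cdot\|_*$ for $\|\cdot\|_\xi$ at $\xi=\infty$. The spare powers of $D$ make the bound on $f$ valid for each component in $\|\cdot\|_*$ or $|\cdot|_\circ$ as well. At the reset time, $\|O\|_*\le CL^2$ and $\|O-A^\top\bar B(\infty)\|_*\le CL^{-10}$. Lemma B.4 therefore gives
$$\max_t(\|K_t\|_*+|a_t|_\circ)+|w-\bar w|_\circ\le L_r^{-5}\qquad\text{at }s=0. \tag{17}$$

If $D=r$, then $N=0$ throughout. In that case, (16) and (17) hold from initialization with $f=0$, for every $\mu$.

### B.6 The linear fit preserves the alignment

**Lemma B.5.** There is a constant $R$ such that the weights are $R$-bounded for all $s\ge0$. Up to time $s_1=L_r^2$,
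$$|m-m_0|\le CL_r^{-3}|m_0|.$$

*Proof.* Put
$$X_t=K_t-\lambda_t(1-e^{-v_ts})uu^\top,\qquad\mathcal N=\max_t(\|X_t\|_*+|a_t|_\circ),\qquad\mathcal Q=L_r^2(\mathcal N^2+r^{-1/2}).$$
Work on an initial interval on which $\mathcal N\le L_r^{-3}$ and $|w|_\circ\le2L_r$. There $|m|\le2L_r/\sqrt r$, $|u^\top a_t|\le r^{-1/2}$, and $|\Delta_t^\top a_t|\le\mathcal N^2+Cr^{-1/2}$.

Let $g=\nabla J$. Differentiating (5) gives $|g_w|\le C|m|(\mathcal N^2+r^{-1/2})$. With (9) and (10), it also gives
$$\|g_{K_t}-\Delta_t\Lambda_t\|_*+|g_{a_t}-k!\,a_t|_\circ+|g_w|_\circ+\|g_ww^\top\|_*\le C\mathcal Q.$$
Thus the rotation $-\mathcal R_\Theta^*g$ differs by $O(e^{-s/2}\mathcal N+\mathcal Q)$ from
$$\Omega_1=-\operatorname{skew}\langle\lambda_t[X_t\Lambda_t,uu^\top]\rangle.$$
In the weighted norms, (16) becomes
$$\begin{aligned}\dot X_t&=-X_t\Lambda_t+\lambda_t[\Omega_1,uu^\top]+O(e^{-s/2}\mathcal N+\mathcal Q+\epsilon),\\ \dot a_t&=-k!\,a_t+O(\mathcal Q+\epsilon),\qquad|\dot w|_\circ\le CL_r(\mathcal N+\mathcal Q)+\epsilon.\end{aligned} \tag{18}$$

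We claim that the linear system for $(X_t)_t$ decays at a uniform exponential rate in $\max_t\|\cdot\|_*$. Split matrices into blocks along $u$ and $u^\perp$. The diagonal blocks decay at rates $v_t$ and $d_t^2$. If the off-diagonal blocks are $ux_t^\top$ and $y_tu^\top$, then
$$\dot x_t=-d_t^2x_t-\tfrac12\lambda_t\omega,\qquad\dot y_t=-v_ty_t-\tfrac12\lambda_t\omega,\qquad\omega=\langle\lambda_t(d_t^2x_t+v_ty_t)\rangle.$$
Applying any linear functional of norm one to the matrices $x_tu^\top$ and $y_tu^\top$ gives a scalar solution of the same system. For scalar solutions,
$$\frac d{ds}\langle d_t^2x_t^2+v_ty_t^2\rangle=-2\langle d_t^4x_t^2+v_t^2y_t^2\rangle-\omega^2.$$
Hence $\omega$ decays exponentially. Variation of constants gives exponential decay at each $t$, with constants independent of $\mu$. Taking the supremum over functionals proves the claim.

Apply Duhamel's formula and Gronwall's inequality to (18). Since $e^{-s/2}$ is integrable and $L_r^2\mathcal N^2\le\mathcal N/L_r$, (17) gives
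$$\mathcal N(s)\le C(L_r^{-5}e^{-cs}+L_r^2r^{-1/2}).$$
Integrating the last bound in (18) gives $|w-\bar w|_\circ\le CL_r^{-4}$ for $s\le s_1$. Both working conditions therefore persist through $s_1$, and the alignment bound follows from (11).

On $[0,s_1]$, the weights are bounded by $\max_t|\lambda_t|+1$. Rotations preserve $\|h_t\|_F$, so Lemma A.2 gives
$$\tfrac d{ds}\|h_t\|_F\le-c\|h_t\|_F+C+\epsilon,$$
with constants independent of $R$. Since $\|h_t(0)\|_F\le\sqrt r$, we have $\|h_t\|_F\le C$ for $s\ge s_1$. If $R$ is a sufficiently large constant, the weights never reach $R$. □

### B.7 Escape and the hitting time

The flow is invariant under $(a_t,w)\mapsto((-1)^ka_t,-w)$, so assume $m_0>0$. We have $I\preceq\mathsf A_\Theta\preceq CI$ and $\nabla J=\nabla\mathcal E-\nabla\Psi$. Equations (7) and (16) give, for the upper Dini derivative,
$$\tfrac d{ds}\sqrt{\mathcal E}\le-c\sqrt{\mathcal E}+C|\Psi'(m)|+C\epsilon. \tag{19}$$
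Since $\mathcal E(0)\le Cr$, Lemma B.5 and (6) imply $\sqrt{\mathcal E(s_1)}\le1/r$.

**A corrected alignment.** Let $e$ be the unit vector along the component of $w(s_1)$ orthogonal to $u$. Put $\Theta_*=((\lambda_tuu^\top,0)_t,e)$, and write $\mathcal R_*,\mathsf A_*$ for the operators at this point. Set
$$\Omega_0=ue^\top-eu^\top,\qquad\iota=(0,u),\qquad\varsigma=\mathcal R_*\Omega_0=\big((-\lambda_t(ue^\top+eu^\top),0)_t,\ u\big).$$
The adjoint formula gives $\mathcal R_*^*\iota=\Omega_0/2$ and $\mathcal R_*^*\varsigma=(\bar\lambda^2+\frac12)\Omega_0$. Hence $\mathsf A_*^{-1}\iota=\iota-\varsigma/(3+2\bar\lambda^2)$. By Lemma A.2, the inner product $\mathcal Z=(\mathsf A_*^{-1}\iota)\cdot\Theta$ satisfies
$$\mathcal Z=\gamma m+O(m^2+\sqrt{\mathcal E}),\qquad\gamma=\frac{2+2\bar\lambda^2}{3+2\bar\lambda^2}. \tag{20}$$

The quantities $\|\mathsf A_\Theta-\mathsf A_*\|$, $|m|$, and $\sqrt{\mathcal E}$ are all $O(|\Theta-\Theta_*|)$. Moreover, $-\iota\cdot\nabla J=(1-m^2)\Psi'(m)-u^\top\nabla_w\mathcal E$. Thus (7) and (16) give
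$$\dot{\mathcal Z}=\Psi'(m)+O\big(|\Theta-\Theta_*|\,(|\Psi'(m)|+\sqrt{\mathcal E})+\epsilon\big). \tag{21}$$

**Escape from small alignment.** Fix a small constant $\bar m>0$, and define
$$x(s)=m_0+\gamma^{-1}\int_{s_1}^s\Psi'(m).$$
While $m>0$ and $x\le\bar m$, the function $x$ increases. Integrating (19) gives $\int_{s_1}^s\sqrt{\mathcal E}\le Cx$. Then (16) gives $|\Theta-\Theta_*|\le Cx$, and in particular $m\le Cx$. Applying (19) again yields $\sqrt{\mathcal E}\le C(r^{-1}+x^3)$.

Now integrate (21), and use (20) and Lemma B.5. This gives
$$|m-x|\le C(x^2+L_r^{-3}m_0).$$
For small $\bar m$, the alignment therefore stays positive. By (6),
$$\dot x=\frac{\bar\kappa^2x^{2k-1}}{\gamma\,(k-1)!}\big(1+O(\bar m+L_r^{-3})\big).$$
Consequently, $x$ reaches $\bar m$ at a time $s_2$ with
$$s_2-s_1=\frac{\gamma\,(k-2)!}{2\bar\kappa^2}\big(m_0^{2-2k}-\bar m^{2-2k}\big)\big(1+O(\bar m+L_r^{-3})\big)=T_*\big(1+O(\bar m)+o(1)\big). \tag{22}$$
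Here $o(1)$ refers to $r\to\infty$ at fixed $\bar m$, uniformly in $D$ and $\mu$.

We have $\bar\kappa\le C$ and $T_*\ge crL_r^{-2}\bar\kappa^{-2}$. Hence $e^{-c(s_2-s_1)}$ and $\epsilon(s_2)$ are $o(\bar\kappa^4)$. By (19), $\mathcal E(s_2)\le C\bar\kappa^4\bar m^{4k-2}$ for large $r$. Therefore
$$c\bar\kappa^2\bar m^{2k}\le J_{\rm lin}-\mathcal J(s_2)\le C\bar\kappa^2\bar m^{2k}<\theta\Psi(1), \tag{23}$$
if $\bar m$ is small in terms of $\theta$. Since $\mathcal J$ decreases, the hitting time is later than $s_2$.

**The remaining time.** Fix $\gamma_0>0$ and $\theta'\in(\theta,1)$. We claim that there is $c_0>0$, independent of $D,r,\mu$, such that
$$\gamma_0\bar\kappa^2\le J_{\rm lin}-J\le\theta'\Psi(1)\quad\Longrightarrow\quad|\nabla J|\ge c_0\bar\kappa^2. \tag{24}$$

Let $\eta>0$ be small. If $\sqrt{\mathcal E}\ge\eta\bar\kappa^2$, the claim follows from (7), because $\nabla_hJ=\nabla_h\mathcal E$. Otherwise,
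$$\gamma_0\bar\kappa^2\le\Psi(m)\le\tfrac{1+\theta'}2\Psi(1).$$
By (6), $|m|$ is then bounded away from $0$ and $1$, independently of $\eta$. Thus $|\nabla\Psi|$ is at least a fixed multiple of $\bar\kappa^2$, while $|\nabla\mathcal E|\le C\eta\bar\kappa^2$. Taking $\eta$ small proves (24).

By (16) and (23), the hypothesis of (24) holds from $s_2$ until the hitting time, with $\gamma_0=c\bar m^{2k}$. On this interval,
$$-\dot{\mathcal J}\ge|\nabla_\Theta\mathcal J|^2\ge c_0^2\bar\kappa^4/4.$$
The interval therefore has length at most $C_{\bar m,\theta}\,\bar\kappa^{-2}=o(T_*)$. The time before $s_1$, including support recovery, is also $o(T_*)$. Choosing first $\bar m$ and then $r_0$ in (22) proves (1).

Finally, $\epsilon(s)\to0$, so (24) can be applied at large times for every $\theta'<1$. This gives $\mathcal J\to J_{\rm opt}$. Since $\Psi(m)\ge J_{\rm lin}-J$, we obtain $|m|\to1$. Together with (15), this proves $BB^\top\to P$ and convergence of the feature direction up to sign. □

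## C Slow Support Recovery

We prove Theorem 2, using the original unrotated parameters. Put $\alpha=1-t$, $y=B^\top X_t$, and $e=\|E\|_F^2$. Define
$$\widetilde K=(1+\alpha\ell_t)I+\alpha K_t,\qquad\tilde a=\alpha a_t,\qquad\phi=\mathrm{He}_k(w^\top y/d_t),\qquad f=\widetilde Ky+\tilde a\phi.$$
Then $\widehat v_t(X_t)-U=(Bf-X_1)/\alpha$. Hence
$$\mathcal J=\alpha^{-2}\big(\tfrac12\operatorname{tr}\Sigma+\mathcal D\big),\qquad\mathcal D=\tfrac12\mathbb E|f|^2-\mathbb E[f^\top B^\top X_1],$$
and $(\widetilde K,\tilde a)$ follows the gradient flow of $\mathcal D$ with unit rate.

While $e<1/2$, (4) and $\alpha\le1/2$ give $\mathcal J>\operatorname{tr}\Sigma$. On the other hand, $J_{\rm lin}\le\frac12\mathbb E|PU|^2\le\operatorname{tr}\Sigma$. The hitting time cannot occur in this region, and we work there.

**The feature Gram matrix.** The normal noise contributes covariance $\alpha^2(I-\Gamma)\succeq\alpha^2I/2$ to $y$. Thus $y$ has the law of $\alpha Z/\sqrt2+y'$, with $Z$ standard Gaussian and independent of $y'$.

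Let $\zeta=x^\top y+x_0\phi$. Conditionally on $y'$, its degree-$k$ Hermite component in $Z$ gives $\|\zeta\|_{L^2}\ge c\alpha^k|x_0|$. Also $\alpha|x|/\sqrt2\le\|\zeta\|_{L^2}+C|x_0|$. The Gram matrix $H$ of $(y,\phi)$ therefore satisfies $H\succeq\sigma I$, where $\sigma=c\alpha^{2k+2}\le1$.

**Decay of the weights.** Put $\tau(s)=(1+\alpha\ell_t)e^{-\alpha^2s}\in[0,2]$ and $h=(\widetilde K-\tau I,\tilde a)$. Then $h(0)=0$, and
$$\dot h=-hH+\Big(\mathbb E[B^\top X_1y^\top]-\tau(\mathbb E[yy^\top]-\alpha^2I),\ \ \mathbb E[B^\top X_1\phi]-\tau\mathbb E[y\phi]\Big).$$
The first forcing block is a bounded combination of $\Gamma$ and $bb^\top$. As in Lemma A.1, $\mathbb E[B^\top X_1\phi]$ is a bounded combination of $\Gamma w$ and $mb$, and $|\mathbb E[y\phi]|\le C$. Hence
$$\tfrac d{ds}\|h\|_F\le-\sigma\|h\|_F+C(\tau+e).$$
For $n=\|\widetilde K\|_{\rm op}+|\tilde a|$, it follows that
$$n\le\frac C\sigma,\qquad\int_0^sn\le\frac C\sigma\Big(\alpha^{-2}+\int_0^se\Big).$$

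**Growth of the overlap.** The calculation in Lemma A.1 applies to $\mathcal D$, and every term is linear or quadratic in $(\widetilde K,\tilde a)$. Thus $\nabla_B\mathcal D=PBM_1+qb^\top M_2$, with $\|M_i\|_{\rm op}\le C(n+n^2)$. Rotations of the basis preserve $e$, so $\dot e\le C\alpha^{-2}\sigma^{-1}ne$. As long as $\int_0^se\le1$,
$$e(s)\le e(0)\exp(C\alpha^{-4}\sigma^{-2})\le e(0)\exp(C\alpha^{-4k-8}).$$

Finally, $\mathbb Ee(0)=r^2/D$, so $e(0)\le r^2/(\delta D)$ with probability at least $1-\delta$. Let $T_0>2$ be the right side of (2). On this event, $e\le1/T_0<1/2$ until $\int_0^se$ reaches $1$, which takes time at least $T_0$. Hence $T_\theta\ge T_0$. □
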